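# Surrogate graphs for the heat kernel PageRank of a cluster

Claude

*Autonomous unpublished manuscript*

**Subgraph sampling approximates the heat kernel PageRank on a cluster by running random walks in a small graph that contains the cluster. We ask how many nodes such a graph needs if it may be any weighted undirected graph, and if it must serve every preference vector on a given set of $c\ge2$ nodes with degree-normalized $\ell_2$ error $\epsilon$. We prove that $c^{O(\epsilon^{-10})}$ nodes always suffice, for all temperatures at once, however large the network is. If the temperature is bounded by a constant, and each of the $c$ nodes sends at most a fraction $\mu\ge\epsilon$ of its edge weight out of the set, then $c^{O(\mu/\epsilon)}$ nodes suffice. This exponent is optimal up to a constant factor, even if only one temperature matters. Namely, for every sufficiently small fixed temperature, and for $\mu\le1/2$, large $\mu/\epsilon$ and $c\ge(\mu/\epsilon)^3$, some weighted networks require $c^{\Omega(\mu/\epsilon)}$ nodes.**

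Local clustering looks for a well-separated group of nodes near a seed, usually by ranking nodes according to a diffusion. Chung's heat kernel PageRank [1] is a standard choice, and several algorithms approximate it [2–4]. Lu, Wahlström and Nehorai [5] proposed to run the random walks inside a sampled subgraph and to discard every walk that leaves it. The resulting bias on the cluster comes from walks that would have returned. They argue that such walks are rare in a random model with community structure. In a general network they need not be rare.

This suggests keeping the cluster and replacing its exterior by a small artificial graph that sends walks back to the right nodes at the right times. We call the result a *surrogate*. How large must a surrogate be, in terms of the number of nodes in the cluster alone?

For standard PageRank with one teleportation parameter, Kron reduction [6] removes the exterior exactly. For heat flow, Leiter and Zelazo [7] reduce a network by merging interior nodes while keeping an interface, and Aznagulov [8] counts the states of reversible chains with exactly prescribed relaxation modes. The closest bounds that we know concern cuts. For graphs in which every edge meets one of $c$ terminals, Chen and Tan [9] show that $(1+\epsilon)$-approximate cut sparsifiers obtained by contraction have worst-case size between $c^{\tilde\Omega(1/\epsilon)}$ and $c^{O(1/\epsilon^2)}f(\epsilon)$. As they point out, size nearly linear in $c$ becomes possible once the restriction to contractions is dropped.

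In this paper, we show that heat kernel PageRank has surrogates of polynomial size at every fixed accuracy, with no dependence on the network or the temperature. For bounded temperatures we determine the degree of the polynomial up to a constant factor. The lower bound applies to all undirected surrogates, however they are built, and it holds at a single temperature.

## Preliminaries

Let $G$ be a finite undirected graph with node set $V$, weights $w(u,v)=w(v,u)\ge0$ and degrees $d_v=\sum_uw(u,v)>0$. Loops are allowed. With $P(u,v)=w(u,v)/d_u$, the heat kernel PageRank of a preference vector $f$ at temperature $t$ is

$$\rho_{t,f}=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}fP^k. \tag{1}$$

Fix a set $C$ of $c$ nodes and let $Y=V\setminus C$. We say that $C$ has *mixing parameter at most $\mu$* if $\sum_{y\in Y}w(v,y)\le\mu d_v$ for all $v\in C$.

A *surrogate* consists of a finite node set containing $C$, symmetric weights $\tilde w\ge0$, and positive degrees $\tilde d_v\ge\sum_u\tilde w(u,v)$, with $\tilde d_v=d_v$ on $C$. Its walk moves from $u$ to $v$ with probability $\tilde w(u,v)/\tilde d_u$ and is discarded with the remaining probability. A sampled subgraph containing $C$, used with its true degrees as in [5], is an example. Tildes always refer to the surrogate.

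A surrogate has *error at most $\epsilon$ at temperature $t$* if every real vector $f$ supported on $C$ satisfies

$$\sum_{v\in C}\frac{(\tilde\rho_{t,f}(v)-\rho_{t,f}(v))^2}{d_v}\le\epsilon^2\sum_{v\in C}\frac{f(v)^2}{d_v}. \tag{2}$$

Let $A(u,v)=w(u,v)/\sqrt{d_ud_v}$. Both $A$ and $\tilde A$ are symmetric and entrywise nonnegative, with operator norm at most 1. Condition (2) is equivalent to

$$e^{-t}\,\big\|(e^{t\tilde A})_{CC}-(e^{tA})_{CC}\big\|\le\epsilon. \tag{3}$$

Standard PageRank on $C$ is described in the same coordinates by

$$\mathcal R(\lambda)=\big[\lambda((1+\lambda)I-A)^{-1}\big]_{CC},\qquad\lambda>0. \tag{4}$$

This matrix increases with $\lambda$ in the positive semidefinite order, from a limit $\mathcal R(0)\succeq0$ to $\mathcal R(\infty)=I$. Finally, the *energy* of a function $u$ is $\mathcal E(u)=\sum_{\{x,y\}}w(x,y)(u(x)-u(y))^2$.

## Sampling return records

We describe an exterior node by a few samples of when and where a walk from it enters $C$. The possible descriptions become the nodes of the surrogate. Describing a distribution by a few samples is Maurey's empirical method [10], and Chen and Tan [9] sample terminal neighbors in a similar way.

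> **Algorithm 1: Surrogate for bounded temperatures**
>
> **Input:** Graph $G$, set $C$, positive integer $R$.
>
> 1. For a walk $(X_k)$ from $x\in Y$, let $\tau$ be its first step in $C$. Its *record* is $(\tau,X_\tau)$ if $\tau\le R+1$, and is blank otherwise.
> 2. A *signature* of $x$ is a multiset of $R$ independent records. A node of $C$ is its own signature. Let $Q(x,z)$ be the probability that $x$ has signature $z$.
> 3. **Return** the graph on all signatures of positive probability, with $\tilde w(z,z')=\sum_{x,y}w(x,y)Q(x,z)Q(y,z')$ and $\tilde d_z=\sum_xd_xQ(x,z)$.

**Theorem 1.** *Let $C$ have mixing parameter at most $\mu$, where $\mu>0$, and let $T\ge1$, $\epsilon>0$ and $R=\lceil2\mu T^3/\epsilon\rceil$. Algorithm 1 returns a surrogate with at most $c+(9c)^R$ nodes and error at most $\epsilon$ at every $t\in[0,T]$.*

We prove Theorem 1 in Appendix A. Sampling errors of order $R^{-1/2}$ enter the heat kernel only in pairs, so the exponent is linear in $1/\epsilon$.

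## One surrogate for all temperatures

Algorithm 1 draws a new signature at every step, so its error bound grows with the temperature. To avoid this, we first slow the walk down at nodes from which $C$ is hard to reach.

In this section and Appendix B, $(X_r)$ is the continuous-time walk that jumps at rate 1, and $\tau$ is its hitting time of $C$. For $x\in Y$, let $\tau'$ be an independent copy of $\tau$ and put

$$\kappa(x)=\mathbb E_x\Big[\frac1{\tau+\tau'}\Big]=\int_0^\infty\big(\mathbb E_xe^{-s\tau}\big)^2ds. \tag{5}$$

> **Algorithm 2: Surrogate for all temperatures**
>
> **Input:** Connected graph $G$, set $C$, parameter $0<\delta<1$.
>
> 1. Let $M=\delta^{-2}$ and $R=\lceil\delta^{-4}\rceil$. Choose $0=\lambda_0<\dots<\lambda_{J+1}=\infty$ with $J\le c/\delta$ and $\operatorname{tr}(\mathcal R(\lambda_{j+1})-\mathcal R(\lambda_j))\le\delta$ for all $j$.
> 2. Join each $x\in Y$ to a new copy of itself by an edge of weight $M\kappa(x)d_x$. Eliminate the original nodes of $Y$ by Kron reduction, and give each copy the name of its original. Call the new weights $w'$.
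> 3. The *record* of a walk in $G$ from $x\in Y$ consists of $X_\tau$ and the number of $j\in\{1,\dots,J\}$ with $\lambda_j\tau<\mathbf e$. Here $\mathbf e$ is an independent exponential variable of mean 1.
> 4. A *signature* of $x$ is a triple of independent multisets, each of $R$ independent records. Define $Q$ and $\tilde d$ as in Algorithm 1.
> 5. **Return** the graph with $\tilde w(z,z')=\sum_{x\ne y}w'(x,y)Q(x,z)Q(y,z')$ for $z\ne z'$, adding loops to reach the degrees $\tilde d_z$.

Kron reduction minimizes the energy over the values at the eliminated nodes, and the result is again the energy of a graph with nonnegative weights [6]. Thus $w'$ has energy

$$\mathcal E'(u)=\min_{g:\ g=u\text{ on }C}\Big(\mathcal E(g)+M\sum_{x\in Y}\kappa(x)d_x(u(x)-g(x))^2\Big). \tag{6}$$

Taking $g=u$ gives $\mathcal E'\le\mathcal E$. In particular $\sum_{y\ne x}w'(x,y)\le d_x$, so the loops in step 5 have nonnegative weight. The analysis uses two classical inequalities [11, 12].

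**Lemma 1.**

1. *Independent centered random variables satisfy $\mathbb E|\sum_iZ_i|^p\le2\sum_i\mathbb E|Z_i|^p$ for $1\le p\le2$.*
2. *A right-continuous martingale $W_r=\mathbb E[W\mid\mathcal F_r]$ satisfies $\|\sup_r|W_r|\|_q\le\frac q{q-1}\|W\|_q$ for $q>1$.*

**Theorem 2.** *For every graph $G$, every set $C$ of $c$ nodes and every $0<\epsilon<1$, there is a surrogate with $(3c)^{O(\epsilon^{-10})}$ nodes and error at most $\epsilon$ at every $t\ge0$. The implied constant is absolute.*

We prove Theorem 2 in Appendix B. The measure $\kappa(x)d_x$ describes one uniformly chosen point on each excursion from $C$. Every excursion is therefore charged for resampling the same number of times, however many time scales it crosses.

## A lower bound at one temperature

The hard instances are built from expanders. We use the following consequence of Friedman's theorem [13].

**Lemma 2.** *Let $\Delta=2048$. For every sufficiently large $n$, there is a simple $\Delta$-regular graph $\Gamma_n$ on $n$ nodes whose second largest adjacency eigenvalue is at most $\Delta/16$.*

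**Theorem 3.** *There are absolute constants $t_0,k_0>0$ with the following property. Suppose that*

$$0<t\le t_0,\qquad0<\mu\le\tfrac12,\qquad0<\epsilon\le t^{k_0}\mu,\qquad c\ge(\mu/\epsilon)^3.$$

*Then some weighted graph has a set $C$ of at most $c$ nodes, with mixing parameter at most $\mu$, for which every surrogate with error at most $\epsilon$ at temperature $t$ has at least $c^{\,t^{k_0}\mu/\epsilon}$ nodes.*

We prove Theorem 3 in Appendix C. The exterior is an expander whose nodes carry codewords, and each group of boundary nodes of $C$ sees one symbol. Because weights are nonnegative, the nodes of any accurate surrogate can be decoded into nodes of the expander. The decoded distribution is almost invariant, so expansion forces it to have large support.

## Size complexity

Fix $T>0$. Let $\mu\le1/2$, let $\mu/\epsilon$ be large in terms of $T$, and let $c\ge(\mu/\epsilon)^3$. By Theorems 1 and 3, the worst-case number of nodes needed for error $\epsilon$ throughout $[0,T]$ is

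$$c^{\,\Theta_T(\mu/\epsilon)}. \tag{7}$$

The lower bound extends to other error measures. The left side of (3) is the spectral radius of the matrix $(\tilde\rho_{t,s}(v)-\rho_{t,s}(v))_{s,v\in C}$, where $s$ ranges over single seeds. It is therefore at most the largest absolute row sum. So Theorem 3 also holds if every seed has $\ell_1$ error at most $\epsilon$ on $C$, or if every entry has relative error at most $\epsilon$.

For additive error $\epsilon'$ in every entry, put $x=\lfloor(\mu/\epsilon')^{1/4}\rfloor$ and apply Theorem 3 with $\epsilon=\mu/x$ and $c=x^3$. For fixed $t\le t_0$ and large $\mu/\epsilon'$, this gives a lower bound of $\exp(\Omega_t((\mu/\epsilon')^{1/4}))$ nodes.

## Conclusion and discussion

The exterior of a cluster can always be replaced by an undirected graph of polynomial size, and the degree of the polynomial must grow with the accuracy. This cost comes from requiring an undirected graph. With directed edges, a path of $K$ extra nodes leading into each node of $C$ can reproduce all first-return probabilities up to length $K$.

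The results have several limits. They count nodes rather than volume, and the constructions use the whole network, so they are not local algorithms. The hard sets $C$ have small mixing parameter but are not internally connected. Theorem 3 does not cover a single large temperature. For all temperatures at once, the optimal exponent lies between orders $\epsilon^{-1}$ and $\epsilon^{-10}$, and we have not determined it.

## Appendix

Notation introduced in each part is local to that part.

### A Proof of Theorem 1

There are at most $(R+1)c+1$ records, and hence at most $\binom{(R+1)c+R}{R}\le(9c)^R$ multisets of $R$ records.

Let $\Theta(x,z)=Q(x,z)\sqrt{d_x/\tilde d_z}$ and $N=I-\Theta\Theta^{\mathsf T}$. Then $\tilde A=\Theta^{\mathsf T}A\Theta$, and every function $g$ on $V$ satisfies

$$\langle\sqrt d\,g,N\sqrt d\,g\rangle=\min_{\hat g}\sum_{x,z}d_xQ(x,z)(g(x)-\hat g(z))^2. \tag{8}$$

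In particular $0\preceq N\preceq I$.

Let $f=\sqrt d\,F$ be a unit vector supported on $C$, and let $a\le R+1$. For $x\in Y$,

$$P^aF(x)=\mathbb E_x[(P^{a-\tau}F)(X_\tau);\ \tau\le a].$$

Averaging over the records of a signature gives an unbiased estimate of this number. By reversibility, for $v\in C$,

$$\sum_{x\in Y}d_x\mathbb P_x(\tau=r,X_\tau=v)=d_v\mathbb P_v(X_1,\dots,X_r\in Y)\le\mu d_v.$$

Use the estimate in (8), and bound each variance by a second moment. This gives

$$\langle A^af,NA^af\rangle\le\frac\mu R\sum_{r=1}^a\|A^{a-r}f\|^2\le\frac{\mu a}R. \tag{9}$$

Put $B_j=A((I-N)A)^{j-1}$, so that $\|B_j\|\le1$ and $(\tilde A^j)_{CC}=(B_j)_{CC}$. Expanding at the first and last occurrences of $N$ gives

$$B_j-A^j=-\sum_{a+b=j}A^aNA^b+\sum_{a+b<j}A^aNB_{j-a-b}NA^b,$$

where $a,b\ge1$. There are $j(j-1)/2$ terms. If $j\le R+1$, then (9) bounds the quadratic form of each term at $f$ by $\mu\sqrt{ab}/R\le\mu j/(2R)$ in absolute value. Walks of these lengths thus contribute at most

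$$\frac\mu{4R}\sum_je^{-t}\frac{t^j}{j!}j^2(j-1)=\frac{\mu(t^3+2t^2)}{4R}\le\frac{3\mu T^3}{4R}$$

to (3).

For longer walks, Jensen's inequality gives $\|A_{YC}\|^2\le\mu$. Splitting a walk at its first exit from $C$ and its last entrance gives $\|(A^j)_{CC}-(A_{CC})^j\|\le\mu j(j-1)/2$. The surrogate has the same block $A_{CC}$ and the same mixing parameter, so it obeys the same bound. Lengths $j>R+1$ therefore contribute at most

$$\mu t^2\,\mathbb P(\mathrm{Poiss}(t)\ge R)\le\mu T^3/R.$$

The two contributions sum to at most $\epsilon$. $\square$

### B Proof of Theorem 2

We delete components that miss $C$ and treat the others separately. So assume that $G$ is connected and $Y\neq\emptyset$, and run Algorithm 2 with small $\delta$. There are at most $2c^2R$ records, and hence at most $c+(3c)^{6R}$ nodes. This bound is superadditive in $c$, so it survives taking the union over components.

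Write $\langle\varphi\rangle=\sum_{x\in Y}d_x\varphi(x)$. Fix $\lambda>0$ and $F:C\to\mathbb R$, and put

$$\mathcal E_\lambda(u)=\mathcal E(u)+\lambda\sum_{x\in V}d_xu(x)^2,\qquad S=\min_{u=F\text{ on }C}\mathcal E_\lambda(u).$$

Define $\mathcal E'_\lambda$ and $S'$ from $\mathcal E'$ and $d$ in the same way, and define $\tilde S$ from the surrogate. As a quadratic form in $\sqrt d\,F$, the quantity $S$ is a Schur complement, with matrix $\lambda\mathcal R(\lambda)^{-1}$. Its minimizer is

$$u(x)=\mathbb E_xZ,\qquad Z=F(X_\tau)\mathbf 1[\lambda\tau<\mathbf e].$$

Put $h(x)=\mathbb E_xe^{-\lambda\tau}$ and $m(x)=\mathbb E_xZ^2$. Then $u^2\le hm$ by Cauchy–Schwarz, and $\kappa\ge\lambda h^2$ by (5).

**Excursions.** Consider the finite measure $\mathbf n=\sum_{o\in C,\,y\in Y}w(o,y)\mathbb P_y$ on walks stopped at $\tau$, each tagged with its origin $o$. By reversibility, the joint distribution of $(o,X_\tau,\tau)$ is symmetric in its first two entries. Also, for $x\in Y$ and $v\in C$,

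$$d_x\mathbb P_x(\tau\in dr,X_\tau=v)=\mathbf n(o=v,\ X_r=x,\ r<\tau)\,dr. \tag{10}$$

With the Markov property, this gives, for $a\ge0$ and any function $\psi$ on $Y$,

$$\sum_{x\in Y}d_x\psi(x)\,\mathbb E_x\Big[\frac{e^{-a\tau}}{\tau+\tau'}\Big]=\mathbf n\Big[\frac1\tau\int_0^\tau e^{-ar}\psi(X_r)\,dr\Big]. \tag{11}$$

Sum by parts in $\mathcal E_\lambda(u)$ and drop the nonnegative terms internal to $C$. The symmetry of $\mathbf n$ then yields

$$S\ge\mathbf n[F(o)(F(o)-Z)]=\mathbf n[(1-e^{-\lambda\tau})F(o)^2]+\tfrac12\mathbf n[e^{-\lambda\tau}(F(o)-F(X_\tau))^2].$$

By (10), the first term on the right equals $\lambda\langle m\rangle$. Consequently,

$$\lambda\langle m\rangle\le S,\qquad\mathbf n[(Z-F(o))^2]\le2S. \tag{12}$$

**Slowing down changes little.** We claim that

$$(1-6\delta)S\le S'\le S. \tag{13}$$

The upper bound follows from $\mathcal E'\le\mathcal E$. For the lower bound, define on $Y$ the rates

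$$k=\frac{\lambda M\kappa}{\lambda+M\kappa},\qquad\gamma=\lambda-k.$$

Minimizing first over the values $u(x)$ in (6) shows that $S'$ is the minimum of $\mathcal Q(g)=\mathcal E_\lambda(g)-\langle\gamma g^2\rangle$ over all extensions $g$ of $F$.

Place Poisson marks of rate $\lambda$ on each excursion. A mark at $x$ is *fatal* with probability $k(x)/\lambda$, and is *void* otherwise. For $\Omega\subset Y$, let $\mathcal G_\Omega$ be the Green operator of the walk killed at a fatal mark or on leaving $\Omega$. It is the inverse of $\mathcal Q$ restricted to functions supported on $\Omega$.

By (10), $d_x\gamma(x)h(x)$ is the measure of the excursions whose first mark is void and lies at $x$. Also, $\gamma(y)h(y)$ is the rate at $y$ of a void mark that is the last mark. Hence $\langle\gamma h\cdot\mathcal G_\Omega(\gamma h)\rangle$ is the measure of the excursions that have at least two marks, have only void marks, and stay in $\Omega$ between the first mark and the last.

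The indicator of this event is at most the fraction of marks that are void and lie in $\Omega$, taken to be zero when there are no marks. We apply the Mecke formula for Poisson processes, the bound $\mathbb E[1/(1+\mathrm{Poiss}(s))]\le1/s$, and (11) with $a=0$:

$$\langle\gamma h\cdot\mathcal G_\Omega(\gamma h)\rangle\le\mathbf n\Big[\frac1{\lambda\tau}\int_0^\tau(\gamma\mathbf 1_\Omega)(X_r)\,dr\Big]=\frac{\langle\kappa\gamma\mathbf 1_\Omega\rangle}\lambda=\delta^2\langle k\mathbf 1_\Omega\rangle.$$

By Cauchy–Schwarz, every $\varphi$ supported on $\Omega$ therefore satisfies

$$\langle\gamma h\varphi\rangle\le\delta\,\langle k\mathbf 1_\Omega\rangle^{1/2}\mathcal Q(\varphi)^{1/2}. \tag{14}$$

Next we use Maz'ya's truncation method [14]. Let $\varphi$ vanish on $C$, and put $\varphi_j=\min\{(|\varphi|-2^j)_+,2^j\}$ for $j\in\mathbb Z$. Then

$$\varphi^2\le4\sum_j2^j\varphi_j,\qquad\sum_j\mathcal Q(\varphi_j)\le\mathcal Q(\varphi),\qquad\sum_j4^j\mathbf 1[|\varphi|>2^j]\le\tfrac43\varphi^2.$$

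Apply (14) to each $\varphi_j$ and sum by Cauchy–Schwarz. Since $\langle k\varphi^2\rangle\le\mathcal Q(\varphi)$, we get

$$\langle\gamma h\varphi^2\rangle\le5\delta\,\mathcal Q(\varphi). \tag{15}$$

We have $\gamma h/\lambda\le h/(1+Mh^2)\le\delta/2$. So $u^2\le hm$, (12) and (15) give

$$\langle\gamma u^2\rangle\le\delta S/2,\qquad\langle\gamma u\varphi\rangle^2\le\langle\gamma m\rangle\langle\gamma h\varphi^2\rangle\le5\delta S\mathcal Q(\varphi).$$

As $u$ minimizes $\mathcal E_\lambda$, it follows that

$$\mathcal Q(u+\varphi)=S-\langle\gamma u^2\rangle-2\langle\gamma u\varphi\rangle+\mathcal Q(\varphi)\ge(1-6\delta)S.$$

This proves (13).

**Signatures lose little.** Let $\lambda\in\{\lambda_1,\dots,\lambda_J\}$, so that a record determines $Z$. Put

$$p=8/5,\qquad\omega(x)=\inf_{b\in\mathbb R}(\mathbb E_x|Z-b|^p)^{1/p}.$$

We use a median of means, as in [15]. For a signature $z$, let $\hat u(z)$ be the median of its three averages of $Z$, and set $\hat u=F$ on $C$.

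By Lemma 1(1), each average differs from $u(x)$ by at most $s_0=4\omega(x)R^{-3/8}$ in $L^p$. The median deviates by more than $s$ only if two averages do, which has probability at most $3(s_0/s)^{2p}$. Since $2p>2$, a random signature $z_x$ of $x$ satisfies

$$\mathbb E(\hat u(z_x)-u(x))^2=O(s_0^2)=O(\delta^3)\,\omega(x)^2. \tag{16}$$

We now bound $\langle\kappa\omega^2\rangle$. We have $\kappa(x)\le\lambda+\mathbb E_x[e^{-\lambda\tau}/(\tau+\tau')]$ and $\omega^2\le m$. So (11) and (12) give

$$\langle\kappa\omega^2\rangle\le S+\mathbf n\Big[\frac1\tau\int_0^\tau\mathbf 1[\lambda r<\mathbf e]\,\omega(X_r)^2dr\Big].$$

Let $\mathcal F_r$ be generated by $o$, the stopped walk up to time $r$, and $\min(\mathbf e,\lambda r)$. On the event $\{r<\tau,\ \lambda r<\mathbf e\}$, the conditional law of $Z$ is its law under $\mathbb P_{X_r}$. On this event, therefore,

$$\omega(X_r)^p\le\mathbf n\big[\,|Z-F(o)|^p\mid\mathcal F_r\big].$$

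Bound the time average by the supremum of this martingale, raised to the power $2/p$. Lemma 1(2) with $q=2/p$, together with (12), gives

$$\langle(\kappa+\lambda)\omega^2\rangle=O(S). \tag{17}$$

Choose the signatures $z_x$ independently. Every function $g$ on the surrogate satisfies $\tilde{\mathcal E}_\lambda(g)=\mathbb E\,\mathcal E'_\lambda(g\circ z)$, so $\tilde S\ge S'$.

For the reverse direction, let $u'$ attain $S'$. Every extension $g$ of $F$ to $V$ has $\mathcal E'_\lambda(g)=S'+\mathcal E'_\lambda(g-u')$. Hence

$$\tilde S\le S'+2\mathcal E'_\lambda(u-u')+2\,\mathbb E\,\mathcal E'_\lambda(\hat u\circ z-u).$$

The middle term is at most $2(S-S')$. If $\varphi$ vanishes on $C$, taking $g=0$ in (6) gives $\mathcal E'_\lambda(\varphi)\le\langle(M\kappa+\lambda)\varphi^2\rangle$. So the last term is $O(M\delta^3S)=O(\delta S)$ by (16) and (17). With (13), we obtain $\tilde S=(1+O(\delta))S$ for all $F$. Inverting the two quadratic forms gives

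$$\|\tilde{\mathcal R}(\lambda_j)-\mathcal R(\lambda_j)\|=O(\delta),\qquad1\le j\le J. \tag{18}$$

**From PageRank to the heat kernel.** The surrogate has the same total degree as $G$ and discards no walks. Since $G$ is connected, this implies $\tilde{\mathcal R}(0)\succeq\mathcal R(0)$. Both matrices equal $I$ at infinity. Monotonicity and the choice of the $\lambda_j$ now extend (18) to all $\lambda>0$.

For a real unit vector $f$, put $\Phi(z)=f^{\mathsf T}(\tilde{\mathcal R}(z)-\mathcal R(z))f$. By the spectral theorem, $\Phi$ is analytic and bounded by an absolute constant in the sector $|\arg z|\le0.9\pi$. On the positive axis it is $O(\delta)$. The three-lines theorem in the variable $\log z$ gives $\Phi(z)=O(\delta^{2/5})$ for $|\arg z|\le0.54\pi$.

For $t>0$, the quadratic form of the heat kernel error at $f$ equals

$$\frac1{2\pi i}\int e^{tz}\Phi(z)\frac{dz}z.$$

The contour consists of the rays $\arg z=\pm0.54\pi$, $|z|\ge1/t$, joined by the circular arc through $1/t$. On this contour, $\int|e^{tz}|\,|dz|/|z|$ is finite and independent of $t$. The error is thus $O(\delta^{2/5})$ at every temperature. Taking $\delta$ to be a small multiple of $\epsilon^{5/2}$ gives $R=O(\epsilon^{-10})$. $\square$

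### C Proof of Theorem 3

Let $D=\Delta+1$. We choose absolute constants in the following order: a small $\delta$, then a small $\eta$ and a large integer $\ell$, and finally a small $t_0$. Constants in $O(\cdot)$ do not depend on these choices unless indicated. Put

$$k_0=\ell+6,\qquad n=\lfloor\eta t^{\ell+5}\mu/\epsilon\rfloor,\qquad\sigma^2=\eta\mu/n,$$

so that $\epsilon\le t^{\ell+5}\sigma^2$. Let $q$ be the largest power of two with $q^{2\Delta}\le c^{1/3}$. Taking $t_0$ small makes $n$ and $q$ as large as needed.

**The code.** We use the expander codes of Sipser and Spielman [16]. A *word* $x$ assigns to each node $i$ of $\Gamma_n$ a *symbol* $x_i\in\mathbb F_q^\Delta$, whose entries are indexed by the edges at $i$. Each symbol must lie in a fixed Reed–Solomon code of dimension $3\Delta/4$ and distance greater than $\Delta/4$. An edge is *violated* if its two ends give it different entries. The words with no violated edge form a linear code $\mathcal K$, and counting constraints gives $|\mathcal K|\ge q^{\Delta n/4}$.

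Suppose that a word has $j\le n/8$ nonzero symbols. By Lemma 2, its support contains at most $\Delta j^2/n+\Delta j/16\le3\Delta j/16$ ordered adjacent pairs. The word therefore violates at least $\Delta j/16$ edges.

Call a word *good* if it violates at most $\Delta n/512$ edges. If two good words differ in at most $n/8$ symbols, the preceding bound shows that they differ in at most $n/16$. So differing in at most $n/16$ symbols is an equivalence relation on good words. Nonzero codewords have more than $n/8$ nonzero symbols, so $\mathcal K$ acts freely on the classes by translation. Choosing one class in each orbit gives a map $\operatorname{Dec}$ from good words to $\mathcal K$ that is constant on classes and satisfies

$$\operatorname{Dec}(x+g)=\operatorname{Dec}(x)+g\qquad(g\in\mathcal K). \tag{19}$$

**The expander.** We combine random generators [17] with a replacement product [18]. Let $m=8\Delta n\log_2q$. Hoeffding's inequality and the bound $|\mathcal K|e^{-m/8}<1$ provide $g_1,\dots,g_m\in\mathcal K$ on which every nontrivial additive character has average at most $1/2$.

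On $\Xi_0=\mathcal K\times[m]$, join $(x,r)$ to $(x+g_r,r)$, and to $(x,r')$ for every neighbor $r'$ of $r$ in $\Gamma_m$. Let $\Xi=\Xi_0\times\{+,-\}$ be the bipartite double cover. The *label* of $(x,r,\pm)$ is $(r,\pm)$. The labels form a $D$-regular bipartite graph, and the $D$ neighbors of any node of $\Xi$ have distinct labels.

Sums over $\xi\sim\xi'$ below run over ordered pairs. We claim that every $\nu\ge0$ supported on at most $|\Xi_0|/2$ nodes of $\Xi$ satisfies

$$\sum_{\xi\sim\xi'}\min\{\nu(\xi),\nu(\xi')\}\le\big(D-\tfrac1{64}\big)\sum_\xi\nu(\xi). \tag{20}$$

Summing $\nu$ over the two signs can only increase the left side, so we may work on $\Xi_0$. Put $\varphi=\sqrt\nu$ and $E=\sum_{\xi\sim\xi'}(\varphi(\xi)-\varphi(\xi'))^2$. Let $\bar\varphi$ be obtained by averaging $\varphi$ over $r$. Lemma 2 gives $\|\varphi-\bar\varphi\|\le\sqrt E$. The involution $(x,r)\mapsto(x+g_r,r)$ therefore moves $\bar\varphi$ by at most $3\sqrt E$. By Parseval's identity and the choice of the $g_r$, the function $\bar\varphi$ is within $3\sqrt E$ of its mean.

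Thus $\varphi$ is within $4\sqrt E$ of its mean. It vanishes on at least half the nodes, so $\|\varphi\|^2/2\le16E$. Since $\sum_{\xi\sim\xi'}|\nu(\xi)-\nu(\xi')|\ge E$, this proves (20).

**The graph.** For $i\in[n]$, let $\pi_i(x,r,\pm)=(i,x_i,r,\pm)$ and $C_i=\pi_i(\Xi)$. We call the elements of $C_i$ the *ports* of group $i$. The fibers of $\pi_i$ have equal size. Adjacency on $\Xi$ descends to a $D$-regular relation $\sim$ on $C_i$, which is not part of the edge set of $G$.

Give each edge of $\Xi$ weight $(1-\eta)/D$. Join each $\xi$ to every $\pi_i(\xi)$ with weight $\eta/n$, so that $d_\xi=1$. To each port $s$ attach a path $s=s_0,s_1,\dots,s_\ell$, called its *tail*. The edges of a tail have equal weight, chosen so that exactly a fraction $\mu$ of $d_s$ leads to $\Xi$.

Let $C$ be the union of the tails, including the ports. Its mixing parameter is at most $\mu$, and

$$|C|\le2(\ell+1)nmq^\Delta\le n^2q^{2\Delta}\le c.$$

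Write $A=B+N$, where $B$ keeps the entries with both ends in one tail. Every tail has the same block $b$, with zero diagonal and edge entries at least $1/2$. We have $N_{CC}=0$. The columns of $N$ at the ports of one group are orthogonal and have norm $\sigma$, and its columns at the other tail nodes vanish.

**What one temperature reveals.** Consider a surrogate with error at most $\epsilon$ at temperature $t$, and split $\tilde A=\tilde B+\tilde N$ in the same way.

Fix one tail. Let $\tilde b$, $K$ and $\tilde K$ be its blocks in $\tilde A$, $N^2$ and $\tilde N^2$. Splitting walks at their first exit and last entrance shows that its block in $e^{t\tilde A}$ is $e^{t\tilde b}+t^2\tilde K/2+O(t^3\|\tilde K\|)$. The analogous formula holds in $G$, so

$$t(\tilde b-b)+\tfrac{t^2}2(\tilde K-K)=O\big(t^2\|\tilde b-b\|+t^3\|\tilde K\|+t^3\sigma^2\big).$$

This first gives $\|\tilde b-b\|=O(t\|\tilde K\|+t\sigma^2)$. Now take traces, using $\operatorname{tr}\tilde b\ge0=\operatorname{tr}b$, $\operatorname{tr}K=\sigma^2$ and $\|\tilde K\|\le\operatorname{tr}\tilde K$. For small $t_0$ we obtain

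$$\operatorname{tr}\tilde K\le(1+O(\ell t))\sigma^2,\qquad\|\tilde B-B\|=O(t\sigma^2). \tag{21}$$

Let $f\ge0$ be a unit vector supported on the tails of one group. By nonnegativity,

$$\langle f,e^{t\tilde B}f\rangle+\tfrac{t^2}2\|\tilde Nf\|^2\le\langle f,e^{t\tilde A}f\rangle=\langle f,e^{tB}f\rangle+O(t^2\sigma^2).$$

So $\|\tilde Nf\|=O(\sigma)$ by (21). Let $g$ be another such vector, possibly for another group, that shares no tail with $f$. Then

$$t\langle f,\tilde Ng\rangle\le\langle f,e^{t\tilde A}g\rangle=O(t^2\sigma^2).$$

Both bounds also apply to $\tilde B^af$ and $\tilde B^{a'}g$. Expanding $(\tilde B+\tilde N)^j$ at the first and last occurrences of $\tilde N$, and doing the same in $G$, gives

$$\langle f,\tilde A^jg\rangle=O(j^2\sigma^2),\qquad\langle f,A^jg\rangle=O(j^2\sigma^2). \tag{22}$$

Now let $f$ and $g$ be supported on ports, and let their supports have distance at least $k\in\{2,3,4\}$ in $G$. Let $f_r$ be the copy of $f$ on the tail nodes $s_r$. Let $\theta\ge2^{-\ell}$ be the product of the edge entries of $b$ along a tail. A walk in $G$ must run down its tail before leaving it, so (22) gives

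$$\langle f_\ell,e^{tA}g\rangle=\frac{\theta t^{k+\ell}}{(k+\ell)!}\langle f,A^kg\rangle+O(t^{k+\ell+1}\sigma^2).$$

By (21), $\tilde A^\ell f_\ell\ge\theta f/2$ entrywise. Hence, for every $j$,

$$\langle f_\ell,e^{t\tilde A}g\rangle\ge\frac{\theta t^{j+\ell}}{2(j+\ell)!}\langle f,\tilde A^jg\rangle.$$

The two left sides differ by $O(t^{\ell+5}\sigma^2)$. For $j<k$ and small $t_0$, it follows that

$$t^j\langle f,\tilde A^jg\rangle\le\frac{2t^k}\ell\langle f,A^kg\rangle+O_\ell(t^{k+1}\sigma^2)=O(t^k\sigma^2/\ell).$$

So walks that are too short carry little weight in the surrogate. Compare $\langle f,e^{t\tilde A}g\rangle$ with $\langle f,e^{tA}g\rangle$, using this bound for lengths below $k$ and (22) for lengths above $k$. We get

$$\langle f,\tilde A^kg\rangle=\langle f,A^kg\rangle+O(\sigma^2/\ell). \tag{23}$$

Next we remove the walks whose first or last step stays in a tail. Entrywise,

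$$\tilde A^k\le\tilde N\tilde A^{k-2}\tilde N+\tilde B\tilde A^{k-1}+\tilde A^{k-1}\tilde B.$$

By (21), $\langle\tilde Bf,\tilde A^{k-1}g\rangle\le\langle f_1,\tilde A^{k-1}g\rangle+O(t\sigma^2)$. This is $O(t\sigma^2)$, because $\langle f_1,e^{t\tilde A}g\rangle=O(t^{k+1}\sigma^2)$. The last term is treated symmetrically. Hence

$$\langle\tilde Nf,\tilde A^{k-2}\tilde Ng\rangle\ge\langle f,A^kg\rangle-O(\sigma^2/\ell). \tag{24}$$

For $Z\subset C_i$, put

$$v_Z=\frac{\tilde N\mathbf 1_Z}{\sigma\sqrt{|C_i|}},\qquad p(Z)=\frac{|Z|}{|C_i|},$$

and write $v_s=v_{\{s\}}$. Distinct ports of one group have distance at least 3. For $f,g$ as above with disjoint supports in $C_i$, we thus have $\frac{t^2}2\langle\tilde Nf,\tilde Ng\rangle\le\langle f,e^{t\tilde A}g\rangle=O(t^3\sigma^2)$. So $\langle v_Z,v_{C_i\setminus Z}\rangle=O(t)$. Averaging over a uniformly random $Z$, and using (21) for the diagonal terms, gives

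$$\sum_{s\in C_i}\|v_s\|^2\le1+\delta,\qquad\sum_{s\ne s'\in C_i}\langle v_s,v_{s'}\rangle\le\delta. \tag{25}$$

Let $\xi_0,\xi_1,\xi_2$ be the stationary simple random walk on $\Xi$. On the right side of (24), keep only the walks whose interior lies in $\Xi$. For small $\eta$ and large $\ell$ this gives

$$\langle v_Z,\tilde A^kv_{Z'}\rangle\ge\mathbb P(\pi_i\xi_0\in Z,\ \pi_j\xi_k\in Z')-\delta\sqrt{p(Z)p(Z')} \tag{26}$$

whenever $k\in\{0,1,2\}$ and the sets $Z\subset C_i$, $Z'\subset C_j$ have distance at least $k+2$ in $G$.

**Decoding the surrogate.** Put $a_i=v_{C_i}$ and $a=a_1$. For each surrogate node $y$, choose a port $s_i(y)\in C_i$ that maximizes $v_s(y)$, and call the maximum $\hat a_i(y)$.

By (25) and (26), $\|a_i\|^2\le1+2\delta$, and $\langle a_i,a_j\rangle\ge1-\delta$ for $i\ne j$. Since $a_i\hat a_i\ge\sum_sv_s^2$ pointwise, (25) also gives $\|a_i-\hat a_i\|^2\le\delta$. Thus

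$$\|a-\hat a_i\|=O(\sqrt\delta)\quad\text{for all }i. \tag{27}$$

Define measures on the nodes and on the pairs of nodes of the surrogate by

$$\alpha(y)=a(y)^2,\qquad\beta(y,y')=a(y)\tilde A(y,y')a(y').$$

Summing (26) over related ports of $C_i$ gives

$$\sum_{s\sim s'}\langle v_s,\tilde Av_{s'}\rangle\ge1-D\delta. \tag{28}$$

Hence $\beta$ has total mass $1+O(\delta)$, and $\|\tilde Aa-a\|^2=O(\delta)$. Both marginals of $\beta$ are therefore within $O(\sqrt\delta)$ of $\alpha$ in $\ell_1$.

For any fixed indices, each of the following events has measure $O(\sqrt\delta)$.

1. Under $\alpha$: the ports $s_i(y)$ and $s_1(y)$ have different labels.
2. Under $\alpha$: the symbols of $s_i(y)$ and $s_j(y)$ disagree on a given edge $\{i,j\}$ of $\Gamma_n$.
3. Under $\beta$: $s_i(y)\not\sim s_i(y')$.

For the first two events, sum (26) with $k=0$ over the possible values of the label or of the edge entry. Agreeing pairs of ports contribute at least $1-\delta$ to an inner product that is at most $1+2\delta$. So the disagreeing pairs contribute at most $3\delta$. This bounds the sum of $\hat a_i\hat a_j$ over the event, with $j=1$ in the first case, and (27) lets us replace $\hat a_i\hat a_j$ by $a^2$. The third event is handled in the same way, using (28), $\tilde A\ge0$ and $\|\tilde A\|\le1$.

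Let $x(y)$ be the word formed by the symbols of $s_1(y),\dots,s_n(y)$, and let $\lambda(y)$ be the label of $s_1(y)$. Define

$$\operatorname{dec}(y)=(\operatorname{Dec}(x(y)),\lambda(y))\in\Xi,$$

using an arbitrary codeword when $x(y)$ is not good.

By Markov's inequality, all pairs $(y,y')$ outside a set of $\beta$-measure $O(\sqrt\delta)$ have two properties. Both words are good. Moreover, for at least $15n/16$ indices $i$, the ports $s_i(y)$ and $s_i(y')$ are related and carry the labels $\lambda(y)$ and $\lambda(y')$.

For such a pair, the labels are adjacent, say $(r,\pm)$ and $(r',\mp)$. At those indices, $x(y')$ agrees with $x(y)$ if $r\ne r'$, and with $x(y)+g_r$ if $r=r'$. By (19),

$$\beta\{\operatorname{dec}(y)\sim\operatorname{dec}(y')\}\ge1-O(\sqrt\delta). \tag{29}$$

**The decoded flow is evenly split.** For a label $\lambda$, let $\psi_\lambda=v_Z$, where $Z$ is the set of ports in $C_1$ with that label. Put $\phi_\lambda=D^{-1}\sum_{\lambda'\sim\lambda}\psi_{\lambda'}$.

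Ports with distinct labels of equal sign have distance at least 4 in $G$. The labels of $\xi_0$ and $\xi_2$ differ with probability $1-1/D$. Summing (26) with $k=2$ over pairs of labels at distance two therefore gives

$$\sum_\lambda\|\tilde A\psi_\lambda\|^2\le\|\tilde Aa\|^2-(1-1/D)+D^2\delta\le1/D+O(\delta).$$

With $k=1$, (26) gives $\sum_\lambda\langle\tilde A\psi_\lambda,\phi_\lambda\rangle\ge1/D-\delta$. Any two labels have at most $D$ common neighbors, so $\sum_\lambda\|\phi_\lambda\|^2\le\|a\|^2/D$. Together these imply

$$\sum_\lambda\|\tilde A\psi_\lambda-\phi_\lambda\|^2=O(\delta).$$

Let $a^\lambda(y)=a(y)\mathbf 1[\lambda(y)=\lambda]$. The $\psi_\lambda$ are nonnegative, sum to $a$, and satisfy $\psi_{\lambda(y)}(y)\ge\hat a_1(y)$. Hence $\sum_\lambda\|a^\lambda-\psi_\lambda\|^2\le2\|a-\hat a_1\|^2\le2\delta$. So the vectors

$$e_\lambda=\tilde Aa^\lambda-\frac1D\sum_{\lambda'\sim\lambda}a^{\lambda'}$$

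satisfy $\sum_\lambda\|e_\lambda\|^2=O(\delta)$.

Let $\nu$ and $\bar\beta$ be the images of $\alpha$ and $\beta$ under $\operatorname{dec}$. If $\xi\sim\xi'$ and $\xi'$ has label $\lambda'$, then

$$\bar\beta(\xi,\xi')\le\sum_{\operatorname{dec}(y)=\xi}a(y)(\tilde Aa^{\lambda'})(y)\le\frac{\nu(\xi)}D+\sum_{\operatorname{dec}(y)=\xi}a(y)|e_{\lambda'}(y)|.$$

The neighbors of $\xi$ have distinct labels. By Cauchy–Schwarz, the last term therefore sums to $O(\sqrt\delta)$ over all $\xi\sim\xi'$. Since $\bar\beta$ is symmetric, the same bound holds with $\xi$ and $\xi'$ exchanged. With (29), this gives

$$1-O(\sqrt\delta)\le\frac1D\sum_{\xi\sim\xi'}\min\{\nu(\xi),\nu(\xi')\}.$$

If the surrogate had at most $|\Xi_0|/2$ nodes, then (20) would bound the right side by $(1-\frac1{64D})(1+2\delta)$. This is impossible for a sufficiently small absolute constant $\delta$.

Finally, $q^2\ge2q>c^{1/(6\Delta)}$, and $n/48\ge t^{k_0}\mu/\epsilon$ when $t_0$ is small. The number of surrogate nodes therefore exceeds

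$$|\Xi_0|/2\ \ge\ q^{\Delta n/4}\ \ge\ c^{\,n/48}\ \ge\ c^{\,t^{k_0}\mu/\epsilon}.\qquad\square$$
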